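# Ordering Pipelined Operators with Bounded Selectivities: A Nearly Tight Time Lower Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the problem of ordering $n$ pipelined query operators with precedence constraints under the sum cost metric, when every selectivity lies in $[\epsilon,1-\epsilon]$. Burge, Munagala, and Srivastava gave a 2-approximation for this case with running time $n^{O(1/\epsilon)}$. We show that their exponent is nearly optimal, assuming the Exponential Time Hypothesis (ETH). For all constants $\alpha\ge1$ and $0<\eta<1$, and every sufficiently small fixed rational $\epsilon$, no $\alpha$-approximation runs in time $O(n^{(1/\epsilon)^{1-\eta}})$. This holds even if all selectivities equal $1-\epsilon$, all costs are 0 or 1, and the precedence graph has two levels. The factor 2, in contrast, can be improved: exact optimization is NP-hard, but a $(1+\delta)$-approximation can be found in time $n^{O(1/(\epsilon\delta))}$. Under ETH, the best exponent for any fixed ratio above 1 therefore lies between $(1/\epsilon)^{1-o(1)}$ and $O(1/\epsilon)$.

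## 1. INTRODUCTION

Suppose a stream of data items must pass through a collection of filters running on one machine. Each filter has a cost per item and a selectivity, which is the fraction of items it lets through. Some filters need the output of others, and this gives rise to precedence constraints. We want a feasible order that minimizes the expected work per input item.

Burge, Munagala, and Srivastava [3] related this problem to densest $k$-subgraph, giving evidence that it has no good approximation in general. They observed that their hard instances use operators that discard almost nothing. When every selectivity lies in $[\epsilon,1-\epsilon]$, they obtained a 2-approximation by repeatedly searching through all blocks of $O(1/\epsilon)$ operators.

This search is expensive. If the weakest filter discards one percent of its input, a block has about seventy operators. One would gladly accept a worse constant in return for running time $2^{O(1/\epsilon)}n^{O(1)}$, or even $n^{O(1/\sqrt\epsilon)}$. In this paper we ask how far each half of the guarantee can be improved.

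1. **Running Time**: Assuming ETH, the exponent cannot be lowered to $(1/\epsilon)^{1-\eta}$ for any constant $\eta>0$, whatever constant approximation ratio is allowed. This is our main result (Theorem 5.2).
2. **Approximation Ratio**: The ratio can be lowered to any constant above 1 while the exponent remains $O(1/\epsilon)$ (Theorem 5.3). It cannot be lowered to 1 in polynomial time unless P = NP (Theorem 5.1).

The lower bound comes from a hypergraph problem. Vertices become operators of cost 1, and each hyperedge becomes a group of free operators that must follow its vertices. A good plan begins with a few vertices that contain many hyperedges. Since every operator discards an $\epsilon$ fraction of its input, the useful part of the plan has length $O(1/\epsilon)$. We therefore need to hide a subhypergraph with $u=O(1/\epsilon)$ vertices *and at most $u$ hyperedges*, so that finding anything comparable takes nearly as long as trying all sets of $u$ vertices.

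It is natural to start from a constraint satisfaction problem, with a vertex for each value of each variable and a hyperedge for each way of satisfying a constraint. The difficulty is that a plan need not choose one value per variable. It may choose many values for a few variables, and collect a hyperedge for each of many combinations of them.

We prevent this by letting a vertex record the value of a polynomial at a point together with many of its derivatives. Hyperedges for the same constraint then hardly overlap, so a dense set of vertices must take part in many different constraints. We arrange the constraints geometrically so that any such set can be decoded into a satisfying assignment.

After discussing earlier work, we fix notation in Section 2 and prove two lemmas about polynomials in Section 3. Section 4 constructs and analyzes the hypergraph. Section 5 derives the results on operator ordering, and Section 6 lists what remains open.

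### 1.1 Related Work

The ordering problem is solvable in polynomial time for series-parallel precedence constraints [15]. Approximation algorithms for more general min-sum ordering and covering problems appear in [8, 19]. For arbitrary precedence constraints and selectivities in $[\epsilon,1-\epsilon]$, we know of no published improvement on the algorithm of [3].

The closest lower bounds concern densest $k$-subgraph. Khot [11] used low-degree polynomials to rule out an approximation scheme under a subexponential-time assumption. Manurangsi [12] proved much stronger inapproximability under ETH, and recent work addresses NP-hardness of a constant gap (see [16]). In these results the subgraph grows with the input, so they do not apply to fixed $\epsilon$.

For small subgraphs, Chalermsook et al. [4] ruled out constant-factor fixed-parameter approximations under Gap-ETH. Manurangsi, Rubinstein, and Schramm [13] showed that such approximations need time $n^{\Omega(k)}$ under the Strongish Planted Clique Hypothesis. In both works the hidden subgraph is a clique. Making an operator of each of its $\Theta(k^2)$ edges calls for $\epsilon$ of order $1/k^2$, so a direct translation yields an exponent of order at most $1/\sqrt\epsilon$. Our exponent is nearly linear in the number of vertices plus hyperedges, and needs only ETH.

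Nearly optimal ETH bounds are known for approximating constraint satisfaction problems with few variables [1, 7]. There, one value per variable is part of the problem definition, so the difficulty described above does not arise.

We borrow several tools. Lemma 3.1 is a variant of the expansion theorem for multiplicity codes of Kalev and Ta-Shma [10], and uses their argument by interpolation and differential equations. Lemma 3.2 is an axis-parallel test of the kind studied in [5], proved with the transitivity idea of Raz and Safra [17]. Section 4.1 combines embedding in the style of Marx [14], two-phase routing [20], vector-valued arithmetization [7], and the usual certificate for vanishing on a grid [2]. Our algorithm adds a shift to the block algorithm of [3]; Sitters [18] used shifting for other min-sum objectives. We prove the versions of these tools that we need.

## 2. PRELIMINARIES

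We follow the notation of [3]. A query consists of operators $f_1,\dots,f_n$ and an acyclic graph of precedence constraints. Operator $f_i$ has rational cost $c_i\ge0$ and rational selectivity $\sigma_i$. Selectivities are independent, so a set $\mathcal S$ of operators passes a fraction $R[\mathcal S]=\prod_{f_i\in\mathcal S}\sigma_i$ of the items. A *plan* $\mathcal H$ is a linear order that respects the constraints. If $P_i(\mathcal H)$ is the set of operators before $f_i$, then

$$\mathrm{cost}(\mathcal H)=\sum_{i=1}^n R[P_i(\mathcal H)]\cdot c_i. \tag{1}$$

**Definition 2.1.** ($\epsilon$-Bounded Ordering). *Given a query with $\sigma_i\in[\epsilon,1-\epsilon]$ for all $i$, find a plan minimizing (1).* □

All algorithms are deterministic. By the sparsification lemma [9], ETH is equivalent to the following statement: for some $\delta_0>0$, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{\delta_0N})$.

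### 2.1 Polynomials

Throughout, $q$ is a prime and $1\le D<q$. Polynomials may have coefficients in any nonzero finite-dimensional vector space $U$ over $\mathbb F_q$. A polynomial is *low-degree* if it has degree at most $D$ in each variable. We identify it with the function it defines on $\mathbb F_q^d$. Derivatives are formal, and $\partial_v=\sum_i v_i\partial_i$ is the derivative in direction $v$. The *density* of a subset is the fraction of points it contains, and expectations are over a uniform point.

We use two classical facts. By the Schwartz–Zippel lemma, a nonzero polynomial of total degree $e$ vanishes on a set of density at most $e/q$. The functional Loomis–Whitney inequality (see [6]) says that if $d\ge2$, the functions $L_1,\dots,L_d$ on $\mathbb F_q^d$ are nonnegative, and $L_j$ does not depend on coordinate $j$, then

$$\mathbb E\prod_{j=1}^d L_j^{1/(d-1)}\le\prod_{j=1}^d(\mathbb E L_j)^{1/(d-1)}. \tag{2}$$

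## 3. TWO LEMMAS ON POLYNOMIALS

Neither lemma depends on the dimension of $U$. This matters because the dimension will grow with the formula while $q$ stays fixed.

### 3.1 Expansion of Jets

Fix an integer $T\ge1$ with $TD<q$. The *jet* of an $s$-variate polynomial $g$ at $y\in\mathbb F_q^s$ is

$$\mathrm{jet}_y\,g=\big(\partial_1^{e_1}\cdots\partial_s^{e_s}g(y)\big)_{e\in\{0,\dots,T-1\}^s}.$$

**Lemma 3.1.** *Let $S$ be a set of low-degree polynomials in $s$ variables with $q|S|<2^T$. Then*

$$\sum_{y\in\mathbb F_q^s}\big|\{\mathrm{jet}_y\,g: g\in S\}\big|\ \ge\ (q-TD)^s\,|S|.$$

**Proof.** First let $s=1$ and $S\neq\emptyset$. We find one $g\in S$ whose jet differs from the jets of all other members at $q-TD$ or more points. Removing $g$ and repeating then proves the bound.

Identify $U$, as an $\mathbb F_q$-space, with an extension field of $\mathbb F_q$. For a multilinear polynomial $Q(z_0,\dots,z_{T-1})$ over this field, write
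$$Q[g]=Q(g,g',\dots,g^{(T-1)}).$$
This is a univariate polynomial of degree at most $TD$. Requiring $Q[g]=0$ for all $g\in S$ imposes at most $(TD+1)|S|<2^T$ homogeneous linear conditions on the $2^T$ coefficients of $Q$. Choose a nonzero solution of least total degree.

This $Q$ is not constant. Let $z_j$ be its variable of highest index, and write $Q=Q_1z_j+Q_0$, where $Q_0$ and $Q_1$ involve only $z_0,\dots,z_{j-1}$. Since $Q_1$ is nonzero and has smaller degree than $Q$, some $g\in S$ has $Q_1[g]\ne0$. Let $y_0\in\mathbb F_q$ be any of the at least $q-TD$ points where $Q_1[g]$ does not vanish.

Suppose another member $\tilde g$ has the same jet at $y_0$. Let $r\le D$ be the order of the zero of $g-\tilde g$ at $y_0$. As $r$ is less than the characteristic, $(g-\tilde g)^{(i)}$ vanishes to order exactly $r-i$ for each $i\le r$. In particular $r\ge T>j$. From $Q[g]=Q[\tilde g]=0$ we get

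$$Q_1[g]\,(g-\tilde g)^{(j)}=(Q_1[\tilde g]-Q_1[g])\,\tilde g^{(j)}+Q_0[\tilde g]-Q_0[g].$$

The left side vanishes to order exactly $r-j$ at $y_0$. The right side is divisible by $(y-y_0)^{r-j+1}$, because $g^{(i)}$ and $\tilde g^{(i)}$ are congruent modulo this power for all $i<j$. This contradiction settles the case $s=1$.

For $s>1$, view the members of $S$ as polynomials in $y_1$ whose coefficients are low-degree polynomials in the other variables. Let $S_c$ be the set of their univariate jets at $y_1=c$. Then $|S_c|\le|S|$ and $\sum_c|S_c|\ge(q-TD)|S|$. Each $S_c$ is a set of low-degree polynomials in $s-1$ variables with coefficients in $U^T$. Apply induction to each $S_c$ and sum. □

### 3.2 Agreement on Planes

**Lemma 3.2.** *For all $d\ge2$ and $\mu>0$ there are $\mu',\gamma>0$ such that the following holds whenever $D\le\gamma q$. Let $G\subseteq\mathbb F_q^d$ have density at least $\mu$, and let $a:G\to U$. Suppose that for every axis-parallel plane $W$, some low-degree polynomial on $W$ agrees with $a$ on $G\cap W$. Then some low-degree polynomial on $\mathbb F_q^d$ agrees with $a$ at $\mu'q^d$ or more points of $G$.*

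**Proof.** We use induction on $d$, the case $d=2$ being trivial. Let $d\ge3$. Note that the hypothesis on planes is preserved when $G$ shrinks.

At least a $\mu/2$ fraction of the hyperplanes $x_1=c$ meet $G$ with relative density at least $\mu/2$. In each of them, take the polynomial given by induction and keep only the points of $G$ where it agrees with $a$. Give the other hyperplanes the zero polynomial and delete their points from $G$. Repeat for $x_2$ and then $x_3$, each time with the new density bound in place of $\mu$.

Now $G$ has density at least $8\rho$, for some $\rho=\rho(d,\mu)>0$. We have three classes of $q$ hyperplanes, and each hyperplane has a low-degree polynomial that agrees with $a$ at all its points of $G$.

Call two hyperplanes from different classes *adjacent* if their polynomials agree on their whole intersection. A nonzero low-degree polynomial vanishes identically on at most $D$ parallel coordinate slices. Hence:

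$(*)$ *Two hyperplanes from different classes with more than $D$ common neighbors in the third class are adjacent.*

Delete the points of $G$ that lie in two nonadjacent hyperplanes. By Schwartz–Zippel these have density at most $3dD/q$, which is at most $4\rho$ for small $\gamma$. Next, while one of the $3q$ hyperplanes meets $G$ with positive relative density below $\rho$, delete its points. This removes density at most $3\rho$, so $G$ remains nonempty.

Call a hyperplane *live* if it still meets $G$. A live hyperplane contains at least $\rho q^{d-1}$ points of $G$. It therefore has at least $\rho q$ live neighbors in each other class.

Consider triples $(x,y,z)$ of hyperplanes from classes 1, 2, 3 in which $z$ is adjacent to both $x$ and $y$, but $x$ and $y$ are nonadjacent. By $(*)$ there are at most $Dq^2$ such triples, so some live $z_0$ belongs to at most $Dq/\rho$ of them. Define the following sets.

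- $X$ is the set of live neighbors of $z_0$ in class 1. Thus $|X|\ge\rho q$.
- $Y$ is the set of live neighbors of $z_0$ in class 2 that have at most $2D/\rho^2$ non-neighbors in $X$. By the choice of $z_0$, we have $|Y|\ge\rho q/2$.
- $Z$ is the set of hyperplanes in class 3 with at least $\rho^2q/2$ neighbors in $X$. At least $\rho^2q^2$ edges join $X$ to class 3, so $|Z|\ge\rho^2q/2$.

For small $\gamma$ we have $\rho^2q/2>2D/\rho^2+D$. Then $|Z|>D$, and by $(*)$ every member of $Y$ is adjacent to every member of $Z$.

Interpolate in $x_3$ to obtain a low-degree polynomial $\Phi$ that extends the polynomials of $D+1$ members of $Z$. On each hyperplane of $Y$, it agrees with that hyperplane's polynomial on $D+1$ slices, and hence everywhere. So $\Phi$ agrees with $a$ on at least $|Y|\rho q^{d-1}\ge\rho^2q^d/2$ points of $G$. □

## 4. HYPERGRAPH CONSTRUCTION

In this section we turn a 3-CNF formula $\varphi$ with $N$ clauses into a hypergraph. Fix integers $A\ge6$ and $b\ge2$. The first determines the gap, and the second determines the loss in the exponent. Set

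$$\nu=\lceil16b^2\ln(4A^2)\rceil,\qquad t=4\nu,\qquad d=bt,\qquad \Delta=d+2\nu.$$

A *constant* in this section depends only on $A$ and $b$. For a prime $q$, set

$$u=q^d,\qquad h=\lfloor q/\ln^2q\rfloor,\qquad D=4dh,\qquad T=\lceil\log_2(4Auq)\rceil.$$

Then $TD/q\to0$ as $q\to\infty$. We assume that $q$ exceeds a sufficiently large constant, so that in particular $(1-TD/q)^t\ge1/2$. We also assume that $N$ is sufficiently large in terms of $q$.

### 4.1 Encoding the Formula

Let $H=\{0,\dots,h-1\}\subseteq\mathbb F_q$. We call the points of $H^d$ *sites*, and the axis-parallel lines of $H^d$ *buses*. Let $m_0=\lceil20N/h^{d-1}\rceil$.

**Lemma 4.1.** *In time polynomial in $N$, one can construct a system of equations of degree at most 3 over $\mathbb F_q$ that is solvable if and only if $\varphi$ is satisfiable. Each bus carries $m_0$ unknowns. Each site carries $4dm_0$ equations, which involve only unknowns on the $d$ buses through that site.*

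**Proof.** Let $K=h^d$, and assume $N\ge K^3$. Assign the clauses to sites, at most $2N/K$ to each. For each occurrence of a variable, put an unknown on the direction-1 bus through the site of its clause. At that site, impose $y^2=y$ for each such unknown $y$, and express the clause by an equation of degree at most 3. This puts at most $6hN/K$ unknowns on any bus.

Join each occurrence to the next occurrence of the same variable by a *wire*. At most $6N/K$ wires start at a site, and at most that many end there. For each ordered pair $(x,x')$ of sites, distribute the wires from $x$ to $x'$ as evenly as possible among the $K$ choices of an intermediate site $z$.

Route each wire from $x$ to $z$ and then from $z$ to $x'$. Each leg has $d$ steps. Step $i$ sets coordinate $i$ using the direction-$i$ bus through the current site, even if that coordinate is already correct. Give each step a new unknown on its bus. Equate consecutive unknowns along the wire, including the occurrence unknowns at its ends, placing each equation at the site where the wire passes from one to the other. The resulting system is solvable exactly when $\varphi$ is satisfiable.

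For a given pair $(x,z)$, at most $6N/K^2+K\le7N/K^2$ wires have their first leg from $x$ to $z$. A direction-$i$ bus fixes $z_1,\dots,z_{i-1}$ and $x_{i+1},\dots,x_d$, so it serves $hK$ pairs $(x,z)$. First legs therefore put at most $7hN/K$ unknowns on it. The same count applies to second legs, and the total is at most $20hN/K\le m_0$.

Each unknown occurs in at most four equations, so a site carries at most $4dm_0$ equations. Pad with unused unknowns and trivial equations. □

We next express satisfiability as a condition on the value and first derivatives of one polynomial. Let $m=dm_0+4d^2m_0$.

**Lemma 4.2.** *There is a map $\Psi(x,w_0,\dots,w_d)$, with $x\in\mathbb F_q^d$ and $w_i\in\mathbb F_q^m$, computable in time polynomial in $N$, such that the equation*

$$\Psi\big(x,F(x),\partial_1F(x),\dots,\partial_dF(x)\big)=0 \tag{3}$$

*has the following properties for polynomials $F:\mathbb F_q^d\to\mathbb F_q^m$.*

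1. *If $\varphi$ is satisfiable, some $F$ of total degree at most $D$ satisfies (3) at every point.*
2. *If some $F$ of total degree at most $dD$ satisfies (3) on a set of density greater than $4dD/q$, then $\varphi$ is satisfiable.*

**Proof.** Write the equations at site $z$ as $C_z(B_1,\dots,B_d)=0$, where $B_i\in\mathbb F_q^{m_0}$ lists the unknowns on the direction-$i$ bus through $z$. Let $\delta_z(x)$ be the polynomial of degree below $h$ in each variable that is 1 at $z$ and 0 elsewhere on $H^d$. Define
$$C(x,B)=\sum_{z\in H^d}\delta_z(x)C_z(B),\qquad \zeta(y)=\prod_{c\in H}(y-c).$$

Split the coordinates of $F$ as $(B_1,\dots,B_d,E_1,\dots,E_d)$, where each $E_i$ has $4dm_0$ coordinates. Choose $\Psi$ so that (3) reads

$$\partial_iB_i(x)=0\quad(1\le i\le d),\qquad C(x,B(x))=\sum_{i=1}^d\zeta(x_i)E_i(x). \tag{4}$$

Given a solution of the system in Lemma 4.1, let $B_i$ interpolate its values on the direction-$i$ buses, using only the variables other than $x_i$. Then $C(x,B(x))$ has total degree at most $dh+3dh=D$ and vanishes on $H^d$. Divide it successively by $\zeta(x_1),\dots,\zeta(x_d)$. The quotients $E_i$ have total degree at most $D$. The remainder has degree below $h$ in each variable and vanishes on $H^d$, so it is zero. This proves part 1.

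In part 2, the equations (4) have total degree at most $4dD$, so by Schwartz–Zippel they are polynomial identities. Since $dD<q$, the identity $\partial_iB_i=0$ means that $B_i$ does not depend on $x_i$. It therefore assigns one vector to each direction-$i$ bus. The last identity, evaluated on $H^d$, shows that these vectors solve the system. □

### 4.2 Vertices and Hyperedges

For $j\in[\Delta]=\{1,\dots,\Delta\}$, let $v_j=(1,j,\dots,j^{d-1})\in\mathbb F_q^d$. Since $q>\Delta$, any $d$ of these directions form a basis. For $I\subseteq[\Delta]$ with $1\le|I|\le t$, an *$I$-flat* is a coset of the span of $\{v_j:j\in I\}$. The number of flats with $|I|=t$ is

$$k=\binom{\Delta}{t}q^{d-t},$$

and $k\le u$ because $q$ is large.

A *label* is an array $a=(a_e)$ of vectors in $\mathbb F_q^m$, indexed by $e\in\{0,\dots,T-1\}^\Delta$. We write $\mathbf 1_j$ for the $j$th unit index. The intended label at $x$, for $F$ as in Lemma 4.2(1), is

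$$a_e=\partial_{v_1}^{e_1}\cdots\partial_{v_\Delta}^{e_\Delta}F(x). \tag{5}$$

**Definition 4.3.** (Patch). *Let $W=\{x_0+\sum_{j\in I}y_jv_j\}$ be an $I$-flat. A patch on $W$ is a map $p$ from $W$ to labels that is low-degree in the coordinates $y_j$, and satisfies $p_{e+\mathbf 1_j}=\partial p_e/\partial y_j$ whenever $j\in I$ and $e_j<T-1$.* □

The definition does not depend on the choice of $x_0$. For nonempty $I'\subseteq I$, the restriction of a patch to an $I'$-flat in $W$ is again a patch. We identify a patch with the set $\{(x,p(x)):x\in W\}$.

The hypergraph $\Gamma$ is defined as follows.

- **Vertices**: A pair $(x,a)$ of a point and a label is a vertex if there are $w_1,\dots,w_d\in\mathbb F_q^m$ such that $\Psi(x,a_0,w_1,\dots,w_d)=0$ and $a_{\mathbf 1_j}=\sum_i(v_j)_i\,w_i$ for all $j\in[\Delta]$.
- **Hyperedges**: A patch on an $I$-flat with $|I|=t$ is a hyperedge if all its members are vertices.

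If $\varphi$ is satisfiable, the labels (5) give $u$ vertices. These contain $k$ hyperedges, one on each flat with $|I|=t$.

### 4.3 Analysis of the Construction

Fix a set $V$ of at most $Au$ vertices that contains at least $k/A$ hyperedges. We show that $\varphi$ is satisfiable. For a flat $W$, let $L(W)$ be the number of patches on $W$ that are contained in $V$.

**Claim 4.4.** *For every $I$-flat $W$, these patches together cover at least $\frac12q^{|I|}L(W)$ vertices.*

**Proof.** For a patch $p$, let $g$ be the tuple of those components $p_e$ whose index $e$ is zero on $I$. By Definition 4.3, the label of $p$ at the point with coordinates $y$ is a fixed rearrangement of $\mathrm{jet}_y\,g$. In particular, distinct patches give distinct polynomials $g$.

Since $q(2Au+1)<2^T$, Lemma 3.1 shows that any $L\le2Au+1$ patches on $W$ cover at least $(q-TD)^{|I|}L\ge\frac12q^{|I|}L$ pairs. For $L=2Au+1$ this exceeds $|V|$. Hence $L(W)\le2Au$, and the bound applies with $L=L(W)$. □

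Let $L_I(x)$ be the value of $L$ on the $I$-flat through $x$. The $I$-flats partition $\mathbb F_q^d$, so summing Claim 4.4 over them gives

$$\mathbb E\,L_I\le2|V|/u\le2A. \tag{6}$$

Let $J\subseteq[\Delta]$ have size $d$. Call a vertex of $V$ *$J$-complete* if, for every pair $I\subseteq J$, it belongs to a patch on an $I$-flat that is contained in $V$.

**Claim 4.5.** *For some $J$, at least $\kappa u$ vertices are $J$-complete, where $\kappa=2^{-\Delta}/(4A)$.*

**Proof.** For $v\in V$, let $\mathcal T(v)$ be the family of $t$-sets $I$ such that $v$ belongs to a hyperedge on an $I$-flat that is contained in $V$. Summing Claim 4.4 over all flats with $|I|=t$ gives

$$\sum_{v\in V}|\mathcal T(v)|\ \ge\ \frac{q^t}2\cdot\frac kA=\binom\Delta t\frac u{2A}.$$

Call $v$ *rich* if $|\mathcal T(v)|>\binom\Delta t/(4A^2)$. The other vertices contribute at most $\binom\Delta t u/(4A)$ to the sum, so at least $u/(4A)$ vertices are rich.

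Fix a rich vertex $v$. Call a pair in $[\Delta]$ *missing* if no member of $\mathcal T(v)$ contains it. Suppose there were $\nu$ disjoint missing pairs. Choose a uniform $t$-subset of $[\Delta]$, and reveal its intersections with these pairs one at a time. Whatever has been revealed, the next pair lies in the subset with probability at least
$$\Big(\frac{t-2\nu}{\Delta}\Big)^2\ge\frac1{16b^2}.$$
So the subset contains none of the pairs with probability at most $\exp(-\nu/(16b^2))\le1/(4A^2)$. This contradicts richness.

A maximal family of disjoint missing pairs therefore covers fewer than $2\nu$ indices. At least $d$ indices remain, and no pair of them is missing. By restricting hyperedges to planes, we see that $v$ is $J$-complete for some $J$. There are at most $2^\Delta$ choices of $J$, and the claim follows. □

Fix this $J$, and use $\{v_j:j\in J\}$ as the coordinate axes. We must still exclude the possibility that the $J$-complete vertices are piled over a few points.

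**Claim 4.6.** *Let $r(x)$ be the number of $J$-complete vertices of the form $(x,a)$. The set $\{x:r(x)>0\}$ has density at least $\tau=(\kappa/(2A))^d$.*

**Proof.** For each $j\in J$, every $J$-complete vertex over $x$ belongs to a patch contained in $V$ on the direction-$j$ line through $x$. A patch has only one label at $x$, so $r(x)\le L_{\{j\}}(x)$. By (2) and (6),

$$\mathbb E\,r^{d/(d-1)}\le\mathbb E\prod_{j\in J}L_{\{j\}}^{1/(d-1)}\le(2A)^{d/(d-1)}.$$

Hölder's inequality now gives $\kappa\le\mathbb E\,r\le2A\cdot\Pr[r>0]^{1/d}$. □

**Lemma 4.7.** *The formula $\varphi$ is satisfiable.*

**Proof.** Let $L_0=2Ad^2/\tau$. By (6) and Markov's inequality, the points $x$ with $L_I(x)>L_0$ for some pair $I\subseteq J$ have density at most $\tau/2$. Remove them from the set in Claim 4.6. For each remaining point $x$, choose a $J$-complete vertex $(x,a(x))$.

Independently for each axis-parallel plane $W$ with $L(W)>0$, choose uniformly one of the patches on $W$ contained in $V$. Let $G$ be the set of remaining points $x$ at which all $\binom d2$ chosen patches through $x$ have label $a(x)$. Each remaining point lies in $G$ with probability at least $L_0^{-d^2}$. We can therefore fix the choices so that $G$ has density at least the constant $\mu=\frac\tau2L_0^{-d^2}$.

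Since $q$ is large, Lemma 3.2 applies. It gives a low-degree, label-valued polynomial $\Phi$ that agrees with $a$ on a set $G'\subseteq G$ of density at least a constant $\mu'>0$. Let $F=\Phi_0$. Its total degree is at most $dD$, in any linear coordinate system.

Let $G''$ consist of the points $x\in G'$ such that each of the $d$ axis-parallel lines through $x$ contains more than $D$ points of $G'$. Its density is at least $\mu'-dD/q$, which exceeds $4dD/q$ for large $q$.

Take $x\in G''$ and $j\in J$. Let $p$ be the chosen patch on some axis-parallel plane containing the direction-$j$ line through $x$. On this line, $p$ and $\Phi$ have degree at most $D$ and agree at more than $D$ points, so they coincide. By Definition 4.3,

$$a(x)_0=F(x),\qquad a(x)_{\mathbf 1_j}=p_{\mathbf 1_j}(x)=\partial_{v_j}p_0(x)=\partial_{v_j}F(x).$$

Now $(x,a(x))$ is a vertex, and $\{v_j:j\in J\}$ is a basis. The vectors $w_i$ in the definition of a vertex must therefore be the partial derivatives of $F$ at $x$ in the original coordinates. Thus $F$ satisfies (3) on $G''$, and Lemma 4.2(2) completes the proof. □

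**Theorem 4.8.** *For all integers $A\ge6$ and $b\ge2$, there is an integer $d$ such that the following holds for every sufficiently large prime $q$. Let $u=q^d$. There are an integer $k$ with $1\le k\le u$ and an algorithm that, for all sufficiently large $N$, maps a 3-CNF formula $\varphi$ with $N$ clauses to a hypergraph in time $2^{N/u^{1-2/b}}$, so that:*

1. *If $\varphi$ is satisfiable, some set of $u$ vertices contains at least $k$ hyperedges.*
2. *Otherwise, every set of at most $Au$ vertices contains fewer than $k/A$ hyperedges.*

**Proof.** The two properties follow from Section 4.2 and Lemma 4.7. To construct $\Gamma$, try every label at every point, and every map to labels on each of the $k$ flats with $|I|=t$. There are $q^{mT^\Delta q^t}$ maps per flat. For fixed $q$, each is tested in time polynomial in $N$, using linear algebra and evaluations of $\Psi$.

Since $m=O(N/h^{d-1})$, the base-2 logarithm of the running time is at most

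$$Nq^{t+1-d}(\ln q)^{O(1)}+O_q(\log N).$$

For large $q$ and then large $N$, this is at most $Nq^{t+2-d}\le Nq^{2t-d}=N/u^{1-2/b}$. □

## 5. SUM COST METRIC WITH BOUNDED SELECTIVITIES

We now return to Definition 2.1. We treat exact optimization first, then prove the main lower bound, and finally give the algorithm that nearly matches it.

### 5.1 NP-hardness

**Theorem 5.1.** *For every $0<\epsilon\le1/2$, $\epsilon$-Bounded Ordering is NP-hard, even when all selectivities equal $1/2$.*

**Proof.** We reduce from deciding whether a simple graph has a clique of size $s$. As in [3], take an operator of cost 1 for each vertex, and an operator of cost 0 for each edge that must follow both its endpoints. Give every operator selectivity $1/2$. The sequence of costs in a plan is then the binary expansion of (1), so an optimal plan has the lexicographically least sequence.

Let $\omega$ be the concatenation of the strings $1,\,10,\,100,\,\dots,\,10^{s-1}$. Some plan has a sequence beginning with $\omega$ exactly when there is an $s$-clique. No plan can first differ from $\omega$ by having a 0 in place of a 1, because at that point it has placed $j$ vertices and $\binom j2$ edges for some $j$. Hence the optimal sequence begins with $\omega$ exactly when there is an $s$-clique. □

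### 5.2 Time Needed for Approximation

**Theorem 5.2.** *Assume ETH. For all $\alpha\ge1$ and $0<\eta<1$ there is an $\epsilon_0>0$ such that, for every fixed rational $\epsilon\in(0,\epsilon_0)$, no algorithm approximates $\epsilon$-Bounded Ordering within a factor $\alpha$ in time*
$$O\big(n^{(1/\epsilon)^{1-\eta}}\big).$$
*This holds even when all selectivities equal $1-\epsilon$, all costs are 0 or 1, and every precedence constraint goes from an operator of cost 1 to an operator of cost 0.*

**Proof.** Let $A=\lceil33\alpha\rceil$ and $b=\lceil4/\eta\rceil$, and take $d$ from Theorem 4.8. For small $\epsilon$, Bertrand's postulate gives a sufficiently large prime $q$ such that $u=q^d$ satisfies

$$Au\le1/\epsilon\le2^dAu.$$

Given $\varphi$, construct the hypergraph of Theorem 4.8. Add isolated vertices, if necessary, so that it has at least $Au$ vertices. Let $s=\lfloor1/(\epsilon Au)\rfloor$ and $s'=\lfloor A/(\epsilon k)\rfloor$. Both are positive, so

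$$\frac1{2\epsilon}\le Asu\le\frac1\epsilon,\qquad \frac A{2\epsilon}\le s'k\le\frac A\epsilon. \tag{7}$$

Create $s$ operators of cost 1 for each vertex, and $s'$ operators of cost 0 for each hyperedge. Each operator of a hyperedge must follow all operators of its vertices. Every selectivity is $1-\epsilon$.

Suppose $\varphi$ is satisfiable. Begin the plan with the $su$ operators of the $u$ promised vertices, followed by the $s'k$ operators of $k$ hyperedges that they contain. This part costs at most $su$. By (7), any feasible completion adds at most

$$\sum_{i\ge s'k}(1-\epsilon)^i\le\frac{e^{-A/2}}\epsilon\le2Ae^{-A/2}\,su\le su.$$

So the optimal cost is at most $2su$.

Suppose $\varphi$ is unsatisfiable. In any plan, consider the prefix that ends with the $(Asu)$th operator of cost 1. At most $Au$ vertices have all their operators in this prefix. The prefix therefore contains at most $s'k/A\le1/\epsilon$ operators of cost 0, and its length is at most $2/\epsilon$. Each of its operators of cost 1 contributes at least $(1-\epsilon)^{2/\epsilon}\ge1/16$ to (1). So every plan costs at least $Asu/16>2\alpha su$.

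An $\alpha$-approximation thus decides whether $\varphi$ is satisfiable. For fixed $\epsilon$, the number of operators is $n=O(2^{N/u^{1-\eta/2}})$, and $(1/\epsilon)^{1-\eta}\le2^dAu^{1-\eta}$. An algorithm with the stated running time would therefore decide satisfiability in time

$$O\big(2^{\,2^dA\,u^{-\eta/2}N}\big).$$

For small $\epsilon$, this bound also covers constructing the query and evaluating the returned plan. Now $A$ and $d$ are fixed, while $u\to\infty$ as $\epsilon\to0$. For all sufficiently small $\epsilon$ we thus have $2^dAu^{-\eta/2}<\delta_0$, contradicting ETH. □

The constant hidden in Theorem 5.2 may depend arbitrarily on $\epsilon$. Applying the theorem with $\eta/2$ therefore also excludes running time $g(\epsilon)\,n^{O((1/\epsilon)^{1-\eta})}$, for every function $g$.

### 5.3 Approximation Scheme

The algorithm of [3] repeatedly appends a cheapest block that halves the number of surviving items. We use blocks that reduce this number by about $2^\ell$, and try $\ell$ positions for the block boundaries (Figure 1).

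> **Algorithm *ShiftedBlocks***
>
> 1. For each $s\in\{1,\dots,\ell\}$, set $\theta_0=1$ and $\theta_j=2^{-s-(j-1)\ell}$ for $j\ge1$, and build a plan from the empty sequence using step 2.
> 2. For $j=1,2,\dots$, until all operators are placed: consider the feasible continuations of length at most $\lceil\ell/\epsilon\rceil$ after which the combined selectivity is at most $\theta_j$, or no operator remains. Append one that adds the least to (1).
> 3. Return the cheapest of the $\ell$ plans.

**Figure 1: Approximation Scheme for Bounded Selectivities**

**Theorem 5.3.** *For every integer $\ell\ge1$, ShiftedBlocks is a $(1+2/\ell)$-approximation for $\epsilon$-Bounded Ordering. Its running time is $n^{O(\ell/\epsilon)}$ times a polynomial in the input length.*

**Proof.** Let $\mathcal H^*$ be an optimal plan, and let $r_i=R[P_i(\mathcal H^*)]$. Fix $s$. At the start of round $j$, the combined selectivity is at most $\theta_{j-1}$.

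Consider appending the unplaced operators in the order of $\mathcal H^*$, stopping as soon as the selectivity is at most $\theta_j$ or none remain. This takes at most $\lceil\ell/\epsilon\rceil$ operators, since $(1-\epsilon)^{\ell/\epsilon}\le2^{-\ell}$. It is therefore one of the continuations considered.

If this continuation includes $f_i$, then the operators before $f_i$ include all of $P_i(\mathcal H^*)$. The fraction of items reaching $f_i$ is thus at most $\min(\theta_{j-1},r_i)$, and it exceeds $\theta_j$. So round $j$ costs at most
$$\sum_{i:\,r_i>\theta_j}c_i\min(\theta_{j-1},r_i).$$

For each $i$, bound the minimum by $r_i$ in the first round where $i$ appears, and by $\theta_{j-1}$ afterwards. The plan then costs at most

$$\sum_ic_i\Big(r_i+\sum_{j\ge1:\ \theta_j<r_i}\theta_j\Big).$$

As $s$ ranges over $1,\dots,\ell$, each of $1/2,1/4,\dots$ occurs exactly once as a threshold. Those below $r_i$ sum to at most $2r_i$. The average cost of the $\ell$ plans is therefore at most $(1+2/\ell)\,\mathrm{cost}(\mathcal H^*)$.

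Every set of operators has selectivity at least $\epsilon^n$, so each plan takes $O(n\log(1/\epsilon))$ rounds. Each round examines $n^{O(\ell/\epsilon)}$ continuations. □

## 6. CONCLUSIONS

For selectivities in $[\epsilon,1-\epsilon]$, searching through blocks of $O(1/\epsilon)$ operators achieves any fixed approximation ratio above 1. Under ETH, no algorithm with a constant ratio can reduce the exponent of this search by a fixed power of $1/\epsilon$. Up to the $o(1)$ term in $(1/\epsilon)^{1-o(1)}$, a ratio of 1000 thus requires the same exponent as a ratio of 1.001.

Two questions remain. Our lower bound does not exclude an exponent such as $(1/\epsilon)/\log(1/\epsilon)$, and it would be interesting to rule out time $n^{o(1/\epsilon)}$ altogether. Our proof also treats the ratio as a constant, and we do not know the best exponent when the ratio is allowed to grow as a power of $1/\epsilon$.
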